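# The Worst-Case Regret of Socially Optimal Routing Is Exactly Additive over Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A navigation platform routes indivisible travelers for $T$ steps to minimize their total travel time. It learns $m$ unknown edges, each of capacity at most $N$, from bounded, finitely valued travel times reported on each edge by its users. We prove that, for every class of edge models, the minimax regret on the worst network is exactly $m$ times the minimax regret on a single edge with a known bypass. The worst case allows adaptive demand and additional known edges with arbitrary nondecreasing latencies. The upper bound comes from an algorithm that coordinates arbitrary single-edge learners through prices, using polynomially many calls to an exact offline solver. We also prove that Thompson sampling meets the same bound on every network and for every prior, so its worst-case Bayesian regret is exactly optimal. Finally, we determine the worst-case regret, measured in total time divided by $N$, for two nonparametric classes with independent reports. It is $\tilde\Theta(m\sqrt{ST})$ for arbitrary nondecreasing latencies with at most $S$ stationary periods, for every $N$. It is $\tilde\Theta(m+m\min\{T^{3/5}N^{-2/5},\sqrt T\})$ for stationary latencies with convex total cost.

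**Keywords:** Online learning, Congestion games, Minimax regret, Thompson sampling

## 1. Introduction

A navigation platform measures a road by sending travelers along it. Its routing therefore decides which roads it observes, at what level of congestion, and how many measurements it gets. Gollapudi, Kollias, Maheshwari and Wu (2023) formalized this problem. For affine latencies on $m$ edges, they proposed an optimistic algorithm with a stated regret bound of $O(m\sqrt T\log T)$. They also studied the benefit of a larger user population, and left changing road conditions open.

Beyond affine latencies, the network seems to create a difficulty of its own. Each edge may need to be tested at particular loads, and flow conservation prevents the platform from choosing these loads separately. *How much of the cost of learning is due to the network, and how much to its individual roads?* We show that, in the worst case, all of it is due to the individual roads.

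As in Gollapudi et al. (2023), we consider indivisible travelers, edge capacities, fluctuating demand between several origin-destination (o-d) pairs, and one report per traveler and edge. We replace the affine model by an arbitrary class $\Theta_e$ for each unknown edge $e$. A class may be nonparametric, and its members may vary with time. The objective is the social cost.

Let $\rho(\Theta_e)$ be the minimax regret when travelers choose only between edge $e$ and a known bypass that changes from step to step. We prove that the minimax regret of every network is at most $\sum_e\rho(\Theta_e)$, and that chains of such two-route choices approach this value (Theorem 5). No constant or logarithmic factor is lost. This is a learning counterpart of the theorem of Roughgarden (2003) that two-link networks determine the price of anarchy.

Our algorithm gives each edge its own learner and treats that learner as a black box. It adjusts a price for every possible load until the loads requested by the learners match, in distribution, a lottery over feasible routings. The same price adjustment shows that Thompson sampling has Bayesian regret at most $\sum_e\rho(\Theta_e)$ under every prior (Theorem 6).

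We then compute $\rho$ for two classes (Theorem 7). The rate $m\sqrt T$ needs no parametric assumption: up to logarithms, it is the worst-case rate for all nondecreasing latencies, including those with jumps. With $S$ stationary periods and unknown change times, it becomes $m\sqrt{ST}$. A larger population does not improve these rates. When total edge costs are convex, it helps once $N$ exceeds $T^{1/4}$.

Our analysis draws on three lines of work.

(1) *Semi-bandits and general decision making.* Tight rates are known when edge costs do not depend on the load (Audibert et al., 2014; Kveton et al., 2015). For general classes, Foster et al. (2021) give upper and lower bounds that differ by an estimation term. We compare two minimax values directly, without a complexity measure.

(2) *Composition of learners.* Regret minimizers compose well under full information (Blum and Mansour, 2007; Farina et al., 2019). Under bandit feedback, a learner may be denied the observations it asks for, and black-box combinations typically lose polynomial factors (Agarwal et al., 2017). Our algorithm serves all learners at once. Its price update is the subgradient step of dual decomposition (Komodakis et al., 2011). Averaging over prices to handle discontinuous responses is in the spirit of forecast hedging (Foster and Hart, 2021).

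(3) *Thompson sampling.* Russo and Van Roy (2014) showed that the rule of Thompson (1933) inherits the guarantees of confidence-bound algorithms. On a fixed decision problem it can nevertheless be far from optimal (Russo and Van Roy, 2018). We show that it inherits the guarantee of every algorithm that can handle known additive costs. We use minimax duality as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019).

Other work on unknown congestion has different objectives or feedback. Gollapudi et al. (2020) route single requests through observed traffic with Lipschitz latencies, with regret $\tilde O(mT^{2/3})$. Fearnley et al. (2015) and Cui et al. (2022) learn equilibria of a fixed congestion game. Jalota et al. (2022) learn tolls when preferences are unknown.

Our upper bounds hold on every network, including those with no known edges. The matching lower bounds use known edges whose latencies may be steep and need not belong to the classes being learned. A particular network can be easier than the worst case.

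## 2. The Model

Fix integers $N,T\ge1$ and a finite set $Y\subset[0,1]$ of recordable travel times, with $0,1\in Y$. Let $W=\{0,\dots,N\}$.

An *edge model* $\theta$ specifies, for every step $t$ and load $w\in W$, a distribution on $Y^w$ for the reports of the $w$ travelers. Let $\ell^t_\theta(w)$ be their mean travel time, and put
$$f^t_\theta(w)=\frac{w\,\ell^t_\theta(w)}{N}\in[0,1],\qquad f_\theta^t(0)=0 .$$
A *class* is any nonempty set of edge models. We compare two problems.

**1. Routing in a network.** A network $\mathcal G$ consists of a finite directed graph with finite integer capacities, finitely many o-d pairs, and a set of permitted routes for each pair. A set $E$ of $m\ge 1$ edges is unknown. Each $e\in E$ has capacity at most $N$ and a model $\theta_e$ in a given class $\Theta_e$. Every other edge has a known nonnegative, nondecreasing latency.

In step $t$ the platform sees the demand. It picks $q^t$ from the set $Q^t$ of integer routings that meet the demand within the capacities. We assume that $Q^t$ is nonempty. It then sees the reports on each $e\in E$, which are drawn from $\theta_e$ at the load $w_e(q^t)$, independently across edges. The cost of a routing is its expected total travel time divided by $N$:
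$$C^t(q)=h(q)+\sum_{e\in E}f^t_{\theta_e}(w_e(q)),$$
where $h$ is the contribution of the known edges. When $N$ travelers are routed, this is their average travel time.

An *environment* consists of the models $(\theta_e)$ and a rule that determines the demand from past demands, routings and reports. Random demand is a mixture of such rules. The regret is
$$R=\mathbb E\sum_{t=1}^T\Big(C^t(q^t)-\min_{q\in Q^t}C^t(q)\Big),$$
and its worst-case value is
$$R^*=\sup_{\mathcal G}\ \inf_{\text{algorithm}}\ \sup_{\text{environment}}R .$$

**2. The single-edge game.** There is one edge, with model $\theta\in\Theta$. In step $t$, an opponent posts a *price table* $g^t\in\mathbb R^W$ as a function of the past. The learner draws a load $w^t\in W$, sees the reports, and incurs the step regret
$$f^t_\theta(w^t)+g^t(w^t)-\min_{w\in W}\big(f^t_\theta(w)+g^t(w)\big)\ \ge 0 .$$
A *learner* $A$ maps the past tables, loads and reports, together with the current table, to a distribution on $W$. A procedure with private random memory is equivalent to a learner, obtained by conditioning its next load on the visible history (Kuhn, 1953).

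Let $\rho(A,\Theta)$ be the supremum of the expected total regret over models and opponents, and let $\rho(\Theta)=\inf_A\rho(A,\Theta)$. By averaging, $\rho(A,\Theta)$ also bounds the regret against an opponent that randomizes over finitely many outcomes.

**Remark 1** *Every price table is realized by a network with two routes. Add a constant so that $g\ge0$, and send $N+1$ travelers. The first route is a known edge of constant latency $\tau$, followed by the unknown edge with capacity $N$. The second is a bypass with known latency*
$$\ell^g(k)=\tau\Big(1-\frac1k\Big)+\frac{N g(N+1-k)}{k},\qquad k=1,\dots,N+1 .$$
*This is nonnegative, and it is nondecreasing when $\tau$ is large. If $w$ travelers take the first route, then $k=N+1-w$, and the time spent on known edges is $\tau w+k\ell^g(k)=N(\tau+g(w))$. The cost is thus $f^t_\theta(w)+g(w)$ plus a constant.*

## 3. Algorithms and Computation

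We first record two properties of the single-edge game, and then describe the two components of the algorithm. All lemmas are proved in Appendix A.

Call a learner *sensible* if it never picks a load whose price exceeds the lowest price by more than $T+1$.

**Lemma 2** *(a) Every learner can be replaced by a sensible learner whose expected regret is no larger against any model and opponent.*

*(b) The value $\rho(\Theta)$ is the supremum, over finitely supported priors on pairs of a model and an opponent, of the smallest expected regret attainable under the prior.*

The first component is a price adjustment, which runs within one step and uses no new data. Fix $\eta\in(0,1]$ and let $K=\lceil (N+1)(T+2)/\eta^2\rceil$. Starting from $g^1=0$, set
$$g^{k+1}=g^k+\eta\,(p^k-s^k),\qquad k=1,\dots,K. \tag{1}$$
Here $p^k$ is the distribution that a sensible learner would play if it were shown $g^k$ after its current history. The distribution $s^k$ on $W$ is arbitrary, and represents the load that the network can supply. Write $\bar p$ and $\bar s$ for their averages over $k$.

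**Lemma 3** *The total variation distance between $\bar p$ and $\bar s$ is at most $\eta$. Moreover, for all $f\in[0,1]^W$ and $u\in W$,*
$$\frac1K\sum_{k}\Big(\langle s^k,f+g^k\rangle-f(u)-g^k(u)\Big)\le r(f)+2\eta, \tag{2}$$
*where*
$$r(f)=\frac1K\sum_k\Big(\langle p^k,f+g^k\rangle-\min_{w}\big(f(w)+g^k(w)\big)\Big).$$

The lemma needs no continuity or monotonicity of the learner's response to prices. The quantity $r(f)$ is the learner's expected step regret against a table drawn uniformly from $g^1,\dots,g^K$.

The second component returns data to the learner. Suppose that a load $w$ has been drawn from $\bar s$ and its reports have arrived. The *update* proceeds as follows, using fresh randomness.

- With probability $\min\{1,\bar p(w)/\bar s(w)\}$, draw an index $k$ with probability proportional to $p^k(w)$. Append the table $g^k$, the load $w$ and the reports to the learner's history.
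- Otherwise, *retire* the learner. In all later steps, replace it by the sensible rule that picks a cheapest load.

The table recorded by the learner is thus chosen after the load, and different edges may record different indices. Even so, each learner sees a valid run of its own game.

**Lemma 4** *Fix $\theta\in\Theta$ and a sensible learner $A$. Consider a random process with finitely many outcomes in which, in every step $t$, the information available before routing determines a run of (1). Suppose that, given this information, the load has law $\bar s$, the reports are drawn from $\theta$ at that load, and the update is applied. Let $r^t$ be the value of $r(f^t_\theta)$ in step $t$. Then*
$$\mathbb E\sum_{t=1}^T r^t\le\rho(A,\Theta)+\eta T^2 .$$

We can now state the algorithm.

---

**Algorithm 1** Routing by price coordination

**Input:** a sensible learner $A_e$ for each $e\in E$, and $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/(3mT^2)$.

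In each step $t=1,\dots,T$:

1. Observe $Q^t$, and set $g_e^1=0$ for all $e\in E$.
2. For $k=1,\dots,K$:
   - Compute $\hat q^k\in\arg\min_{q\in Q^t}\big\{h(q)-\sum_{e}g^k_e(w_e(q))\big\}$.
   - For each $e$, let $s_e^k$ be the point mass at $w_e(\hat q^k)$, let $p_e^k$ be the response of that edge's learner to $g_e^k$, and compute $g_e^{k+1}$ by (1).
3. Draw $k$ uniformly from $\{1,\dots,K\}$, route the travelers by $q^t=\hat q^k$, and collect the reports.
4. Apply the update on each edge.

---

Each step makes $K=O(m^2NT^5/\varepsilon^2)$ calls to each learner and to an offline solver. The solver must handle arbitrary tables of edge costs, which is NP-hard in general. For one o-d pair on a two-terminal series-parallel graph with all routes permitted, dynamic programming solves the offline problem in time polynomial in the numbers of edges and travelers.

## 4. Regret Analysis

Our main result bounds the regret of Algorithm 1 and shows that the bound cannot be improved.

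**Theorem 5** *For arbitrary classes $(\Theta_e)_{e\in E}$, on every network and in every environment of Section 2, Algorithm 1 satisfies*
$$R\le\sum_{e\in E}\rho(A_e,\Theta_e)+\varepsilon .$$
*Moreover,*
$$R^*=\sum_{e\in E}\rho(\Theta_e).$$

Thus, in the worst case, coupling the edges through routes and capacities costs nothing. It is enough for each learner to see its own reports and prices.

*Proof of Theorem 5.* **Upper bound.** Fix an environment and a step $t$, and condition on the information available before routing. Let $q^*$ minimize $C^t$ over $Q^t$. Write $u_e=w_e(q^*)$ and $f_e=f^t_{\theta_e}$. The choice of $\hat q^k$ gives
$$h(\hat q^k)-h(q^*)\le\sum_e\big(\langle s_e^k,g_e^k\rangle-g_e^k(u_e)\big).$$
Add the costs of the unknown edges, average over $k$, and apply (2):
$$\frac1K\sum_kC^t(\hat q^k)-C^t(q^*)\le\sum_e\frac1K\sum_k\Big(\langle s_e^k,f_e+g_e^k\rangle-f_e(u_e)-g_e^k(u_e)\Big)\le\sum_e(r_e^t+2\eta).$$
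The left side is the conditional expected regret in step $t$. The load of $e$ has law $\bar s_e$, so Lemma 4 applies to every edge. Hence
$$R\le\sum_e\rho(A_e,\Theta_e)+m(\eta T^2+2\eta T)\le\sum_e\rho(A_e,\Theta_e)+\varepsilon .$$
Lemma 2(a) now gives $R^*\le\sum_e\rho(\Theta_e)$.

**Lower bound.** Fix $\varepsilon>0$ and number the unknown edges $1,\dots,m$. By Lemma 2(b), each $e$ has a finitely supported prior $\pi_e$ under which every learner has expected regret at least $\rho(\Theta_e)-\varepsilon$. Since $W$ and $Y$ are finite, the opponents in its support use a finite set $G_e$ of tables.

Create one o-d pair for each tuple $(g_1,\dots,g_m)\in\prod_eG_e$. Its travelers pass through $m$ stages, and at stage $e$ they choose between the two routes of Remark 1 for the table $g_e$. The pairs share the unknown edges, which have capacity $N$. Each pair has its own access edges, bypasses and zero-latency exit edges, all of capacity $N+1$.

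Draw a model and an opponent from each $\pi_e$, independently. In step $t$, apply opponent $e$ to the history of edge $e$ to obtain a table $g^t_e$. Send $N+1$ travelers between the pair indexed by $(g_1^t,\dots,g_m^t)$. Every load vector in $W^m$ is feasible, and its cost is $\sum_e\big(f^t_{\theta_e}(w_e)+g_e^t(w_e)\big)$ plus a constant. The regret is therefore the sum of $m$ single-edge regrets.

Fix any algorithm and any edge $e$. The algorithm, together with a private simulation of the other $m-1$ edges, is a learner for edge $e$. Its expected regret on that edge is thus at least $\rho(\Theta_e)-\varepsilon$. Summing over $e$ and letting $\varepsilon\to0$ completes the proof. □

Now suppose that the environment is drawn from a prior, which may correlate the edges with each other and with the demand. Let $q^{t*}$ be the optimal routing in step $t$, with ties broken in a fixed order. *Thompson sampling* draws $q^t$ from the posterior law of $q^{t*}$, given the history and the current demand.

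**Theorem 6** *For arbitrary classes, every network and every prior, the expected regret of Thompson sampling under that prior is at most $\sum_e\rho(\Theta_e)$. Its supremum over networks and priors equals this value. No algorithm, even one given the prior, has a smaller supremum.*

Thompson sampling uses no prices. They appear only in the proof, where they steer an arbitrary learner into imitating it.

*Proof of Theorem 6.* Fix sensible learners $A_e$ and $\eta\in(0,1]$. In step $t$, let $\nu_e$ be the posterior law of $u_e=w_e(q^{t*})$. Alongside Thompson sampling, run (1) on each edge with $s^k_e=\nu_e$ for all $k$, and apply the update to the realized load and reports.

These auxiliary computations use only observed data and independent randomness, and they do not affect the routing. Conditioning on them therefore leaves the posterior unchanged. Let $\mathbb E_t$ denote expectation given everything observed or computed before routing in step $t$.

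Under this conditioning, $q^t$ has the same law as $q^{t*}$ and is independent of the environment. So the term $h$ cancels, and $\mathbb E_t\,g_e^k(u_e)=\langle\nu_e,g_e^k\rangle$. With $f_e=f^t_{\theta_e}$, inequality (2) gives
$$\begin{aligned}
\mathbb E_t\big[C^t(q^t)-C^t(q^{t*})\big]&=\sum_e\mathbb E_t\big[\langle\nu_e,f_e\rangle-f_e(u_e)\big]\\
&=\sum_e\mathbb E_t\,\frac1K\sum_k\Big(\langle\nu_e,f_e+g_e^k\rangle-f_e(u_e)-g_e^k(u_e)\Big)\\
&\le\sum_e\big(\mathbb E_t\,r_e^t+2\eta\big).
\end{aligned}$$
If we also condition on the environment, the load of $e$ still has law $\nu_e=\bar s_e$. Lemma 4 therefore applies in each environment. The expected regret is at most $\sum_e\rho(A_e,\Theta_e)+3m\eta T^2$. Let $\eta\to0$ and take the infimum over the learners.

The remaining claims follow from the lower bound in Theorem 5, which holds for every algorithm under one fixed prior. □

The two upper bounds use only that the cost is a known term plus a sum of edge terms in $[0,1]$. They therefore also hold for the normalized potential and combined objectives of Gollapudi et al. (2023), with $\rho$ defined from the corresponding edge terms. For those objectives $\rho$ can be linear in $T$, because the potential depends on latencies at loads that may never be available. The rates below are for the social cost.

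## 5. Regret Rates for Nonparametric Latencies

In this section, the reports on an edge are independent, each with mean $\ell^t(w)$. We consider two classes.

- $\mathcal M_S$, for $1\le S\le T$: every $\ell^t$ is nondecreasing in the load, and the function $\ell^t$ changes at most $S-1$ times. The bound $S$ is known. The changes are fixed in advance but unknown.
- $\mathcal C$: the latency $\ell$ is nondecreasing and does not change with time, and $w\ell(w)$ is convex on $W$.

The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2NT)$.

**Theorem 7** *There are absolute constants $c,c'>0$ such that the following holds for all $m,N,T$. If every unknown edge has class $\mathcal M_S$, then*
$$c\,m\sqrt{ST}\le R^*\le c'\,m\sqrt{ST}\,\log^{3/2}(2NT).$$
*If every unknown edge has class $\mathcal C$, then*
$$R^*=\tilde\Theta\Big(m+m\min\big\{T^{3/5}N^{-2/5},\sqrt T\big\}\Big).$$

The first rate does not improve with $N$. More travelers give more reports, but they also create more load levels to learn and more places for a jump. Convexity lets the platform interpolate between loads, which restores a benefit from population size.

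Optimism does not attain the first rate. Suppose that $\ell\equiv1$, and that step $t$ offers a choice between load $0$ at price $1/4$ and load $N+1-t$ at price $0$. The data never rule out that the new load has latency $0$. A learner that acts on the most favorable consistent model therefore has regret at least $\min\{T,\lfloor N/2\rfloor\}/4$.

The theorem rests on three facts about a single edge.

**Lemma 8** $\rho(\mathcal M_S)=O\big(\sqrt{ST}\log^{3/2}(2NT)\big)$.

**Lemma 9** $\rho(\mathcal C)=\tilde O\big(1+\min\{T^{3/5}N^{-2/5},\sqrt T\}\big)$.

**Lemma 10** $\rho(\mathcal M_S)=\Omega(\sqrt{ST})$ *and* $\rho(\mathcal C)=\Omega\big(1+\min\{T^{3/5}N^{-2/5},\sqrt T\}\big)$.

*Proof of Theorem 7.* Substitute Lemmas 8–10 into Theorem 5. □

The learner in Lemma 9 solves linear programs. Lemma 8 uses minimax duality, so it does not give an efficient learner. Its proof combines posterior quantiles (Kaufmann et al., 2012), an entropy bound (Russo and Van Roy, 2016), and restarts at several scales, as used in nonstationary bandits (Wei and Luo, 2021). The lower bound for large $N$ adapts the apple-tasting argument of Helmbold et al. (2000).

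## 6. Concluding Remarks

We have shown that the worst-case regret of socially optimal routing with edge-level reports is the sum of the regrets of the unknown edges, for arbitrary classes of edge models. Price coordination approaches this value given nearly optimal single-edge learners, and Thompson sampling attains it in the Bayesian sense. A new latency model therefore needs to be analyzed on one edge only. It remains open whether a similar reduction holds for the travelers' gain from deviating, and whether a convex solver suffices when traffic is divisible.

## References

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

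S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

Q. Cui, Z. Xiong, M. Fazel, and S. Du. Learning in congestion games with bandit feedback. *NeurIPS*, 2022.

G. Farina, C. Kroer, and T. Sandholm. Regret circuits: Composability of regret minimizers. *ICML*, 2019.

J. Fearnley, M. Gairing, P. Goldberg, and R. Savani. Learning equilibria of games via payoff queries. *JMLR*, 16, 2015.

D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 129(12), 2021.

S. Gollapudi, K. Kollias, C. Maheshwari, and M. Wu. Online learning for traffic navigation in congested networks. *ALT*, 2023.

S. Gollapudi, K. Kollias, B. Plaut, and A. Velingker. Robust learning for congestion-aware routing. Manuscript, 2020.

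D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 161(2), 2000.

D. Jalota, K. Gopalakrishnan, N. Azizan, R. Johari, and M. Pavone. Online learning for traffic routing under unknown preferences. arXiv:2203.17150, 2022.

E. Kaufmann, O. Cappé, and A. Garivier. On Bayesian upper confidence bounds for bandit problems. *AISTATS*, 2012.

N. Komodakis, N. Paragios, and G. Tziritas. MRF energy minimization and beyond via dual decomposition. *IEEE TPAMI*, 33(3), 2011.

H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2), 2003.

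D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1), 2018.

W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

## Appendix A. Proof of Lemmas

*Proof of Lemma 2.* (a) Follow the learner until it first draws a load priced more than $T+1$ above the minimum. In that step and all later steps, play a cheapest load instead. The discarded draw has step regret greater than $T$, while a cheapest load has step regret at most $1$. So the total regret does not increase. Converting this procedure to a learner preserves sensibility, provided that it picks a cheapest load after histories it cannot reach.

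(b) Let $\rho'$ be the stated supremum. Clearly $\rho'\le\rho(\Theta)$. Against any finite set of pairs of a model and an opponent, the game is finite. Von Neumann's minimax theorem then gives a learner with regret at most $\rho'$ against every pair in the set.

The set of all learners is a product of simplices, and hence compact. The regret against one pair is a continuous function of finitely many coordinates. By the finite intersection property, some learner has regret at most $\rho'$ against all pairs. □

*Proof of Lemma 3.* The entries of each $g^k$ sum to zero, so $\min g^k\le0$. An entry can increase only if $p^k$ gives it positive mass. By sensibility, that entry is at most $T+1$ before the increase. Hence no entry ever exceeds $T+2$.

Summing (1) gives $\bar p-\bar s=g^{K+1}/(\eta K)$. The total variation distance is the sum of the positive entries of this vector, which is at most $(N+1)(T+2)/(\eta K)\le\eta$. In particular,
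$$\langle\bar s,f\rangle\le\langle\bar p,f\rangle+\eta .$$
Next, since $\|p^k-s^k\|_2^2\le2$,
$$0\le\|g^{K+1}\|_2^2\le2\eta\sum_k\langle g^k,p^k-s^k\rangle+2\eta^2K .$$
Thus
$$\frac1K\sum_k\langle s^k,g^k\rangle\le\frac1K\sum_k\langle p^k,g^k\rangle+\eta .$$
Add this to the bound on $\langle\bar s,f\rangle$, and use $f(u)+g^k(u)\ge\min(f+g^k)$. This gives (2). □

*Proof of Lemma 4.* In a step in which $A$ is still active, the update records the index $k$ and the load $w$ with probability
$$\frac{p^k(w)}{K}\min\Big\{1,\frac{\bar s(w)}{\bar p(w)}\Big\},$$
read as zero when $\bar p(w)=0$. It retires $A$ at load $w$ with probability $(\bar s(w)-\bar p(w))^+$.

The same joint law can be generated in another order. Draw $k$ uniformly, post $g^k$, and let $A$ draw $w$ from $p^k$. Accept this load with probability $\min\{1,\bar s(w)/\bar p(w)\}$. On rejection, retire $A$ and draw the load of the process in proportion to $(\bar s-\bar p)^+$.

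This order defines a randomized opponent in the single-edge game. After an acceptance, the opponent uses the reports that $A$ received, and samples all other variables of the step from their conditional law. After a rejection, it posts zero tables until the game ends.

In each step that begins with $A$ active, the conditional expected step regret of $A$ is $r^t$. Step regrets are nonnegative, so these steps contribute at most $\rho(A,\Theta)$ to $\mathbb E\sum_tr^t$. By Lemma 3, retirement occurs with probability at most $\eta T$. Every step after retirement has $r^t\le1$. □

For the next two proofs, put
$$\iota=2\log(2NT),\qquad\sigma=\sqrt{\iota/N},\qquad\gamma=e^{-2\iota}=(2NT)^{-4}.$$
Let $y^t$ be the sum of the reports in step $t$, divided by $N$. By Hoeffding's lemma, $y^t-f^t(w^t)$ is conditionally sub-Gaussian with variance proxy $1/(4N)$. The Azuma–Hoeffding inequality gives the following fact.

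**(H)** Select steps by any rule that does not look at their reports or at later data. The probability that at least $n$ steps are selected, and that the average of $y^t-f^t(w^t)$ over the first $n$ exceeds $\sigma/\sqrt n$, is at most $\gamma$. The same holds for the lower tail.

*Proof of Lemma 8.* By Lemma 2(b), it suffices to bound the regret of Thompson sampling in the single-edge game under a finitely supported prior. Let $H_t$ be the history, including $g^t$, and let $u^t$ be the smallest optimal load. Given $H_t$, the loads $w^t$ and $u^t$ have the same law. So for any table $\phi^t$ determined by $H_t$, the expected step regret equals
$$\mathbb E\big[(f^t-\phi^t)(w^t)\big]+\mathbb E\big[(\phi^t-f^t)(u^t)\big]. \tag{3}$$
We construct a coarse table using monotonicity, and then refine it.

**Step 1: the coarse table.** Let $\delta=\sqrt{S/T}$ and
$$\phi_0^t(w)=\min\{v:\Pr(f^t(w)\le v\mid H_t)\ge\delta\}.$$
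Fix $v\in[0,1]$, and let $w_v$ be the smallest load with $\phi_0^t(w_v)>v$, if there is one. The function $f^t$ is nondecreasing. Hence, if $f^t(w)\le v<\phi_0^t(w)$ for some $w$, then $f^t(w_v)\le v$. The latter event has conditional probability less than $\delta$. Integrating over $v$ gives
$$\sum_t\mathbb E\big(\phi_0^t(u^t)-f^t(u^t)\big)^+\le\delta T=\sqrt{ST}. \tag{4}$$

For the other direction, let $X_v$ be the sequence whose $t$-th term is the largest load with $f^t(w)\le v$. It changes at most $S-1$ times, so its entropy is at most $S\log(T(N+1))\le S\iota$.

Condition on $H_t$ and $w^t$, and suppose that $\phi_0^t(w^t)\le v$. The event $D=\{f^t(w^t)\le v\}$ is determined by $X_v$ and has probability at least $\delta$. Let $Z=\mathbf 1\{y^t>v+\sigma\}$. Hoeffding's inequality gives
$$\Pr(Z=1\mid D)\le\gamma,\qquad\Pr\big(f^t(w^t)>v+2\sigma\big)\le\Pr(Z=1)+\gamma .$$
The variational inequality for relative entropy gives
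$$\mathrm{KL}(P_{Z\mid D}\,\|\,P_Z)\ge-\mathbb E[Z\mid D]-\log\mathbb Ee^{-Z}\ge\tfrac12\Pr(Z=1)-\gamma .$$
Let $I_t$ be the mutual information between $X_v$ and the reports of step $t$ under this conditioning. By data processing, $I_t\ge\delta\,\mathrm{KL}(P_{Z\mid D}\|P_Z)$. Therefore
$$\Pr\big(\phi_0^t(w^t)\le v<f^t(w^t)-2\sigma\ \big|\ H_t,w^t\big)\le 2I_t/\delta+3\gamma .$$
This is also true, trivially, when $\phi_0^t(w^t)>v$. The chain rule gives $\sum_t\mathbb EI_t\le S\iota$. Sum over $t$ and integrate over $v$ to obtain
$$\sum_t\mathbb E\big(f^t(w^t)-\phi_0^t(w^t)-2\sigma\big)^+\le2\iota\sqrt{ST}+3\gamma T. \tag{5}$$

**Step 2: refinement.** Let $J=\lceil\log_2T\rceil$ and $\Delta_j=2^{-j}\sigma$. For each scale $j=1,\dots,J$, divide time into blocks of length $b_j=\lceil2^j\sqrt{NT/S}\rceil$. Call a load *ready* at scale $j$ in step $t$ if it has already been played $4^j$ times in the current block. In that case, let $\hat f_j^t(w)$ be the average of $y$ over the first $4^j$ of those plays.

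If $w$ is ready, let $\phi_j^t(w)$ be the point nearest to $\hat f_j^t(w)$ in the interval
$$\big[\phi_{j-1}^t(w)-2\Delta_{j-1},\ \phi_{j-1}^t(w)+2\Delta_{j-1}\big].$$
Otherwise, let $\phi^t_j(w)=\phi^t_{j-1}(w)$.

Call $(t,w)$ *good* at scale $j$ if $w$ is ready and $|\hat f_j^t(w)-f^t(w)|\le\Delta_j$. For either choice of sign, define
$$e_j=\big(\pm(f^t(w)-\phi_j^t(w))-2\Delta_j\big)^+ .$$
At a good scale,
$$\pm(f^t-\phi^t_j)(w)\le\max\big\{\Delta_j,\ \pm(f^t-\phi^t_{j-1})(w)-2\Delta_{j-1}\big\},$$
so $e_j\le e_{j-1}$. At any scale, $e_j\le e_{j-1}+4\Delta_{j-1}=e_{j-1}+8\Delta_j$. Hence
$$\pm(f^t-\phi_J^t)(w)\le e_0+2\Delta_J+8\sum_{j=1}^J\Delta_j\mathbf 1\{(t,w)\text{ is not good at scale }j\}. \tag{6}$$

**Step 3: counting.** The number of steps in which $w^t$ is not ready at scale $j$ is at most
$$\min\Big\{T,\ \Big(\frac T{b_j}+1\Big)2N4^j\Big\}\le 2\cdot2^j\sqrt{NST}+2^j\sqrt{2NT}.$$
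Readiness is determined by $H_t$, so the same bound holds in expectation for $u^t$. Blocks that contain a change of latency cover at most $Sb_j\le2\cdot2^j\sqrt{NST}$ steps.

By (H) and a union bound, with probability at least $1-2\gamma JT(N+1)\ge1-1/T$, every ready load in every other block is good. So for both $w^t$ and $u^t$, the expected number of steps that are not good at scale $j$ is $O(2^j\sqrt{NST})$. Multiplying by $\Delta_j$ gives $O(\sqrt{\iota ST})$.

Now use $\phi^t=\phi_J^t$ in (3). Apply (6) with the plus sign at $w^t$ and the minus sign at $u^t$. The terms $e_0$ are bounded by (5) and (4), and $T\Delta_J\le\sqrt\iota$. The total is $O\big((\iota+J\sqrt\iota)\sqrt{ST}\big)$. □

The proof of Lemma 9 uses a combinatorial fact. Let $\Lambda=\lfloor\log_2N\rfloor+2$.

**Lemma 11** *Every sequence of $32n\Lambda^2$ loads has terms $x$ and $z$ with the following property. At least $n$ terms before $x$ lie in the closed interval between $x$ and $(x+z)/2$. If $z\ne x$, at least $n$ terms before $x$ also lie at or beyond $z$, as seen from $x$.*

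*Proof of Lemma 11.* Let $z$ be a median term of the first half. By symmetry, assume that at least $8n\Lambda^2$ terms of the second half are at most $z$. Group them according to whether $z-x$ lies in $\{0\},[1,2),[2,4),\dots$. There are at most $\Lambda$ groups, so one contains a subsequence $B$ of length $8n\Lambda$.

If $x\le x'$ are both in $B$, then $x'\le(x+z)/2$. So we are done if some term $x$ of $B$ has $n$ earlier terms of $B$ that are at least $x$. Assume that none has.

Let $z'$ be a median term of the first half of $B$. By our assumption, all $4n\Lambda$ terms in the second half of $B$ exceed $z'$. Group them in the same way by $x-z'$, and let $x$ be the last term of a group with at least $4n$ terms. Fewer than $n$ earlier terms of this group are at least $x$, so at least $n$ are below $x$. These lie in $[(x+z')/2,x]$. At least $n$ terms in the first half of $B$ are at most $z'$. Thus $x$ and $z'$ have the required property. □

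*Proof of Lemma 9.* Call a convex function $\tilde f:W\to[0,1]$ *plausible* if the following holds for every interval of loads: if it has been played $n\ge1$ times, the average of $\tilde f(w^s)-y^s$ over those plays has absolute value at most $\sigma/\sqrt n$.

The learner picks a load $w^t$ and a plausible $\tilde f^t$ that jointly minimize $\tilde f^t(w^t)+g^t(w^t)$. If no function is plausible, it picks a cheapest load. Its step regret is always at most $2$.

By (H), the true $f$ is plausible in all steps with probability at least $1-2\gamma(N+1)^2T\ge1-1/T$. The complementary event contributes at most $2$ to the regret, so assume that $f$ is always plausible. Put $\psi^t=f-\tilde f^t$. The step regret is then at most $\psi^t(w^t)\le1$. Moreover, any interval played at least $n$ times before step $t$ contains a load with $\psi^t\le2\sigma/\sqrt n$ and a load with $\psi^t\ge-2\sigma/\sqrt n$.

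Fix $\Delta\in(0,1]$. We partition $W$ into intervals, called cells, on which every chord of $f$ exceeds $f$ by at most $\Delta/4$. The load $N$ forms its own cell. For $w<N$, convexity implies that the slope $f(w+1)-f(w)$ is nondecreasing and lies in $[0,1/(N-w)]$. Group these loads by $j=\lfloor\log_2(N-w)\rfloor$, and then by the integer parts of
$$\frac{2(N-w)}{2^{j}\sqrt\Delta}\qquad\text{and}\qquad\frac{2\cdot 2^j\,(f(w+1)-f(w))}{\sqrt\Delta}.$$
For fixed $j$, both quantities are monotone in $w$ and of size $O(\Delta^{-1/2})$. So there are $O(\min\{\Lambda\Delta^{-1/2},N\})$ cells. In each cell, the length times the range of slopes is at most $\Delta/4$, which gives the chord bound.

Let $n=\lceil144\sigma^2/\Delta^2\rceil$. Suppose that $32n\Lambda^2$ steps play a load in one cell and have $\psi^t(w^t)>\Delta$. Apply Lemma 11 to these loads, obtaining $x=w^t$ and $z$. There is a load $a$ between $x$ and $(x+z)/2$ with $\psi^t(a)\le\Delta/6$. If $z=x$, this is already a contradiction.

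Otherwise, the cell also contains a load $b$ at or beyond $z$ with $\psi^t(b)\ge-\Delta/6$. Write $a=(1-\lambda)x+\lambda b$, where $0\le\lambda\le1/2$. The convexity of $\tilde f^t$ and the chord bound give
$$\frac\Delta6\ge\psi^t(a)\ge(1-\lambda)\psi^t(x)+\lambda\psi^t(b)-\frac\Delta4>\frac\Delta2-\frac\Delta{12}-\frac\Delta4=\frac\Delta6,$$
again a contradiction.

The number of steps with $\psi^t(w^t)>\Delta$ is therefore
$$\tilde O\Big(\Delta^{-1/2}+\min\big\{T,\ N^{-1}\Delta^{-5/2},\ \Delta^{-2}\big\}\Big).$$
Integrating over $\Delta\in(0,1]$ proves the lemma. □

*Proof of Lemma 10.* By Lemma 2(a), we may assume that the learner is sensible. To *offer $w$ against $p$*, where $p\in[0,1]$, we post $g(w)=0$, $g(0)=p$, and price $T+3$ elsewhere. The learner must then pick $w$ or $0$. All reports below are Bernoulli, and all offers are fixed in advance.

**A testing bound.** Take an integer $1\le k\le\min\{T,\lceil N/2\rceil\}$. Put
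$$d=\max\{1,\lfloor N/(2k)\rfloor\},\qquad w_j=N-(j-1)d,\qquad\Delta=10^{-3}\sqrt{k/(NT)} .$$
Then $d\ge N/(4k)$ and $w_j\ge\max\{N/2,d\}$ for $j\le k$. Let $\ell^0(w)=1/4+w/(4N)$. Suppose that, for every $s\in\{\pm1\}^k$, the class contains a stationary latency with $\ell(w_j)=\ell^0(w_j)+s_j\Delta$ for all $j$.

Draw $s$ uniformly. In phase $j$, offer $w_j$ against $w_j\ell^0(w_j)/N$ for $\lfloor T/k\rfloor$ steps. A wrong choice costs at least $\Delta/2$. Earlier phases say nothing about $s_j$, and phase $j$ yields at most $NT/k$ reports. The relative entropy between the observations under the two signs is thus at most $22\Delta^2NT/k\le1/2$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$. The expected regret is at least
$$T\Delta/16=\Omega\big(\sqrt{kT/N}\big). \tag{7}$$

**The class $\mathcal C$.** Offering $N$ against $1/2$ once, with $\ell\equiv0$ and $\ell\equiv1$ equally likely, gives regret $1/4$. This suffices if $N>T^{3/2}$.

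Otherwise, take $k=\min\{\lceil N/2\rceil,\lceil(NT)^{1/5}\rceil\}$, which is at most $T$. Define $f$ by linear interpolation of the values $w\ell(w)/N$ at $0,w_k,\dots,w_1$. As a function of $w/N$, the unperturbed interpolant has slope increments of at least $d/(2N)$. The signs change each increment by at most $4\Delta N/d$.

Since $k^5\le32NT$, we have $\Delta\le1/(128k^2)\le d^2/(8N^2)$, so $f$ is convex. As $f(0)=0$, the latency $Nf(w)/w$ is nondecreasing. It lies between $\ell(w_k)$ and $\ell(w_1)$, and hence in $[0,1]$. Now (7) gives the claimed bound.

**The class $\mathcal M_1$ with $N\le\sqrt T$.** Take $k=\lceil N/2\rceil$, and use $\ell^0$ at all loads other than the $w_j$. Since $2\Delta\le1/(4N)$, every choice of signs gives a nondecreasing latency. Then (7) is $\Omega(\sqrt T)$.

**The class $\mathcal M_1$ with $N>\sqrt T$.** Let $k=\lceil\sqrt T/2\rceil$, so that $k^2\le T$. Use $k$ phases of $k$ steps. In phase $j$, offer $w_j=N+1-j\ge N/2$ against $1/4$. With probability $1/2$, let $\ell\equiv1$. Otherwise, let $\ell(w)=\mathbf 1\{w>w_i\}$, with $i$ uniform in $\{1,\dots,k\}$.

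It suffices to consider a deterministic learner. Suppose that, when $\ell\equiv1$, it tries the offered load in $a$ phases. Its regret in that case is at least $a/4$. If $i$ is one of the other $k-a$ phases, the learner sees the same history through the end of phase $i$, and loses $k/4$ during that phase. Its expected regret is at least $a/8+(k-a)/8=\Omega(\sqrt T)$.

**The class $\mathcal M_S$.** Use $S$ periods of length $\lfloor T/S\rfloor$, each with an independent copy of the construction for $\mathcal M_1$ at that horizon. Earlier periods carry no information about the current one. The expected regrets therefore add up to $\Omega\big(S\sqrt{\lfloor T/S\rfloor}\big)=\Omega(\sqrt{ST})$. □
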